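# Note on the mean voltage of a membrane with Ornstein–Uhlenbeck conductances: a short proof of the result by B. Lindner and A. Longtin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindner and Longtin (Neural Comp. **18**, 1896–1931, 2006) considered a passive membrane with positive mean conductance, driven by independent stationary Ornstein–Uhlenbeck conductance and current noises. They found the mean voltage after release from a fixed value, gave the condition for a finite stationary mean, and concluded that two densities proposed by Rudolph and Destexhe are not exact. Here we obtain their formula by varying the time of release. The resulting equation closes on averaging, so no average of an exponential has to be evaluated. Provided the noise does not vanish at the resting potential, the same Gaussian identity proves their condition for the stationary distribution itself, including the borderline case. Under this proviso, it also shows that both proposed densities have tails that are too light whenever conductance noise is present.

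## 1 Introduction

A cortical neuron receives so many synaptic inputs that its conductances are often modeled as Gaussian processes with exponentially decaying correlations. Below threshold, the voltage then obeys a linear equation with colored multiplicative noise. Averaging this equation does not give a closed equation for the mean, because the voltage is correlated with the present conductances.

Rudolph and Destexhe (2003, 2005; hereafter R&D) proposed an original and an extended expression for the stationary voltage density. Lindner and Longtin (2006; hereafter L&L) showed that neither solves the problem exactly; see also the reply by Rudolph and Destexhe (2006). Besides three limit cases, L&L gave one result for arbitrary correlation times: an exact formula for the mean voltage, with the condition under which it stays finite. They derive it in four steps:

1. They solve the membrane equation, as Richardson (2004) had done for conductance noise alone.
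2. They calculate the variance of the integrated noise.
3. They average its exponential.
4. They differentiate this average to obtain the mixed terms.

The finiteness of the stationary mean is then read off from the long-time limit.

Moment thresholds of this kind are well known for random affine recursions (Kesten, 1973; Vervaat, 1979; Alsmeyer et al., 2009) and for diffusions with Markov switching (de Saporta and Yao, 2005). Closest to the present model are the results for Ornstein–Uhlenbeck damping by Majda and Tong (2018, section 2.4), who use Lyapunov functions, and by Cocconi et al. (2024), who evaluate the even moments. In both, the forcing is a white noise independent of the damping. In the membrane, the same conductances supply both, and their contributions can cancel.

In this note we replace the four steps by a single average. We differentiate with respect to the time at which the voltage is released, rather than the time at which it is observed. The averaged equation is closed, and the exponential that L&L calculate comes out of it as a by-product. This recovers their formula and their long-time criterion in a few lines. We then supply a step that L&L take for granted, the passage from the long-time behavior of the mean to the integrability of the stationary distribution. With it, both expressions by R&D are ruled out without solving any Fokker–Planck equation or limit case.

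Section 2 states the model and the results. Section 3 treats the time-dependent mean, section 4 the stationary moments, and section 5 the expressions by R&D.

## 2 Basic model

The membrane potential obeys

$$
aC_m\dot V=-ag_L(V-E_L)-g_e(t)(V-E_e)-g_i(t)(V-E_i)+I(t).
$$

Here $g_e,g_i,I$ are independent stationary Ornstein–Uhlenbeck processes with means $g_{e0},g_{i0},I_0$, variances $\sigma_k^2$, and correlation times $0<\tau_k<\infty$ ($k=e,i,I$). Following L&L, we put

$$
\beta=\frac{ag_L+g_{e0}+g_{i0}}{aC_m},\qquad
\Delta=\frac{ag_LE_L+g_{e0}E_e+g_{i0}E_i+I_0}{aC_m\beta},\qquad
Q_k=\frac{\sigma_k^2\tau_k}{(aC_m)^2},
$$

and assume $\beta>0$ throughout. With $v=V-\Delta$ and $V_{e,i}=E_{e,i}-\Delta$, the model reads

$$
\dot v=F(v,y(t)),\qquad F(v,y)=-\beta v-y_e(v-V_e)-y_i(v-V_i)+y_I. \tag{1}
$$

The components of $y=(y_e,y_i,y_I)$ are the centered inputs divided by $aC_m$, so that

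$$
\langle y_k(t)y_l(t')\rangle=\delta_{kl}\frac{Q_k}{\tau_k}e^{-|t-t'|/\tau_k}. \tag{2}
$$

The process $y$ is continuous, Gaussian, Markovian, ergodic, and reversible in time. Components with $Q_k=0$ are dropped, so that $y(0)$ has a strictly positive Gaussian density $\varphi$. We abbreviate

$$
Q=Q_e+Q_i,\qquad f_{e,i}(t)=Q_{e,i}\,(1-e^{-t/\tau_{e,i}}),\qquad f=(f_e,f_i,0).
$$

We will prove three statements.

**(I) Mean value.** For a fixed initial voltage $v(0)=v_0$,

$$
\langle v(t)\rangle=v_0G(t)-\int_0^t ds\,[V_ef_e(s)+V_if_i(s)]\,G(s), \tag{3}
$$

where

$$
G(t)=\exp[(Q-\beta)t-\tau_ef_e(t)-\tau_if_i(t)]. \tag{4}
$$

**(II) Finiteness of the stationary mean.** The stationary distribution exists and is unique. Suppose that the noise does not vanish at $v=0$, that is,

$$
Q_eV_e^2+Q_iV_i^2+Q_I>0. \tag{5}
$$

Then, in the stationary state,

$$
\langle|v|\rangle<\infty\quad\text{iff}\quad\beta>Q_e+Q_i, \tag{6}
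$$

and in this case

$$
\langle v\rangle=-\int_0^\infty ds\,[V_ef_e(s)+V_if_i(s)]\,G(s). \tag{7}
$$

Condition (5) is tacit in L&L. If it fails, the stationary solution is $v\equiv0$.

**(III) Expressions by R&D.** If (5) holds and $Q>0$, neither expression by R&D is the stationary density. (The extended expression refers to $Q_I=0$.)

## 3 Mean value of the voltage from the time of release

Let $v_t$ be the voltage at time zero of a membrane released from $v_0$ at time $-t$. Since the input is stationary, $\langle v_t\rangle=\langle v(t)\rangle$. By (1), $v_t$ is an affine function of $v_0$ with slope

$$
J_t=\exp\Big[-\beta t-\int_{-t}^0du\,(y_e(u)+y_i(u))\Big].
$$

Moving the point of release along a trajectory does not change the voltage at time zero. By the chain rule, this says

$$
\partial_tv_t=J_t\,F(v_0,y(-t)). \tag{8}
$$

To average (8) we use a standard identity. For a scalar $X$ and a vector $Y$ that are jointly Gaussian and centered, and for $h$ affine or nonnegative,

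$$
\langle e^{-X}h(Y)\rangle=\langle e^{-X}\rangle\,\big\langle h(Y-\langle XY\rangle)\big\rangle. \tag{9}
$$

(Write $X$ as a linear function of $Y$ plus an independent remainder, and complete the square in the density of $Y$.)

Take $X=\int_{-t}^0du\,(y_e+y_i)$ and $Y=y(-t)$. By (2), $\langle XY\rangle=f(t)$. Write $\langle v_t\rangle=G(t)v_0+H(t)$, where $G=\langle J_t\rangle$ and $H$ are still unknown. Since $F$ is affine in $y$, the average of (8) is

$$
\dot G\,v_0+\dot H=G\,F(v_0,-f)=G\,[(f_e+f_i-\beta)v_0-V_ef_e-V_if_i]. \tag{10}
$$

The exchange of derivative and average is justified by Fubini's theorem applied to the integrated form of (8), because the Gaussian variables involved have bounded variances on bounded time intervals.

Comparing coefficients of $v_0$ gives

$$
\dot G=(f_e+f_i-\beta)\,G,\qquad \dot H=-(V_ef_e+V_if_i)\,G,
$$

with $G(0)=1$ and $H(0)=0$. Since $f_k=Q_k-\tau_k\dot f_k$, the first equation gives (4), and the second gives (3). This proves (I).

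The long-time criterion of L&L follows at once, because $G(t)$ is asymptotic to a positive multiple of $e^{(Q-\beta)t}$. For $\beta>Q$, the mean converges to (7). For $\beta\le Q$, its derivative (10) shows that it diverges whenever $(Q-\beta)v_0\neq V_eQ_e+V_iQ_i$.

The tools used here are classical. Equation (9) is the finite-dimensional Cameron–Martin formula, and for affine $h$ it is a case of the Furutsu–Novikov formula. For the averaging of backward equations such as (8), see Klyatskin (2005). The equation for $G$ alone goes back to Kubo (1963).

## 4 Divergence of moments in the stationary state

The time-dependent mean does not by itself decide whether the stationary voltage is integrable. For example, if $\tau_e=\tau_i$, $V_eQ_e+V_iQ_i=0$, and $v_0=0$, then (3) vanishes identically, however strong the noise. We therefore turn to the stationary voltage itself.

### 4.1 Stationary voltage and its mean for $\beta>Q$

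As is usual for random affine maps (Brandt, 1986), we send the time of release to $-\infty$. By the ergodic theorem, $t^{-1}\ln J_t\to-\beta$ almost surely. Moreover, $\int_0^\infty ds\,e^{-\beta s/2}|F(v_0,y(-s))|$ has a finite mean. Hence (8) is almost surely integrable over $t>0$, and $v_t$ has a limit $v_*(0)$.

The same construction at every observation time gives a stationary solution $v_*(t)$ of (1) that depends only on the input before $t$. It is the only one: for any stationary solution $u$, the difference $u(0)-v_t=J_t\,(u(-t)-v_0)$ tends to zero in probability.

From (8) and (9),

$$
\langle|v_*(0)-v_t|\rangle\le\int_t^\infty ds\,G(s)\,\big\langle|F(v_0,y(0)-f(s))|\big\rangle .
$$

The last average is bounded in $s$. For $\beta>Q$, the right-hand side is therefore finite at $t=0$ and tends to zero as $t\to\infty$. Thus $v_*(0)$ is integrable, and its mean is (7).

### 4.2 Infinite moments for $\beta\le pQ$

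Assuming (5), we show for every $p>0$ that

$$
\langle|v_*|^p\rangle=\infty\quad\text{if}\quad\beta\le pQ. \tag{11}
$$

The case $p=1$ completes the proof of (II). We compare the voltage with a copy, in the spirit of the symmetrization arguments used for affine recursions (e.g., Goldie and Maller, 2000).

Suppose that $\beta\le pQ$ and $\langle|v_*|^p\rangle<\infty$. Keep the input from time $-t$ onward, and draw its earlier history afresh from the conditional distribution given $y(-t)$. By the Markov property, the new input has the same distribution as the old one. Its stationary response $v_*'$ satisfies

$$
v_*(0)-v_*'(0)=J_t\,\delta_t,\qquad \delta_t=v_*(-t)-v_*'(-t). \tag{12}
$$

The joint distribution of $\delta_t$ and $y(-t)$ does not depend on $t$. Since $J_t\to0$, the difference (12) tends to zero in probability. Both $v_*(0)$ and $v_*'(0)$ have the stationary distribution, so the variables $|v_*(0)-v_*'(0)|^p$ are uniformly integrable. Consequently

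$$
\langle J_t^p\,|\delta_t|^p\rangle\to0 .
$$

Given $y(-t)$, the factors $J_t$ and $\delta_t$ are independent. Let $D(\eta)$ be the conditional mean of $|\delta_t|^p$ given $y(-t)=\eta$. Using (9) with $pX$ in place of $X$, we find

$$
\langle J_t^p\,|\delta_t|^p\rangle=\langle J_t^p\,D(y(-t))\rangle=\langle J_t^p\rangle\int d\eta\,D(\eta)\,\varphi(\eta+pf(t)). \tag{13}
$$

The factor $\langle J_t^p\rangle$ is (4) with $\beta$ replaced by $p\beta$ and $Q_k$ by $p^2Q_k$. Since $p^2Q\ge p\beta$, it is bounded away from zero. The integral in (13) must therefore tend to zero. Fatou's lemma gives $\int d\eta\,D(\eta)\varphi(\eta+pf(\infty))=0$, so $D=0$ almost everywhere.

Two conditionally independent copies of the voltage thus coincide. This means that the voltage is a function of the present input: for some measurable $g$,

$$
v_*(t)=g(y(t))\quad\text{almost surely, for each }t. \tag{14}
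$$

An analogous degenerate case occurs for recursions driven by a Markov chain (Alsmeyer and Buckmann, 2016). Here it is excluded by time reversal.

Indeed, $y$ is reversible, so by (14) the continuous process $(v_*,y)$ is reversible too. It then satisfies $\dot v_*=-F(v_*,y)$ as well as $\dot v_*=F(v_*,y)$. Hence $F(v_*,y)=0$, and $v_*$ is constant in time. By ergodicity it equals a nonrandom number $c$. Averaging $F(c,y)=0$ gives $c=0$. What remains is $V_ey_e+V_iy_i+y_I=0$ almost surely, which contradicts (5). This proves (11).

## 5 Comparison to the expressions by R&D

For $Q>0$, both expressions (reproduced in section 2 of L&L) have the form

$$
\rho(v)=N\,q(v)^{-(1+\kappa)/2}\exp[A\arctan\ell(v)],
$$

where $N$ and $A$ are constants, $q$ is a positive quadratic polynomial, and $\ell$ is affine. The exponents are

$$
\kappa_{RD}=\frac{2\beta}{Q},\qquad
\kappa_{RD,ext}=\beta\Big(\frac{Q_e}{1+\beta\tau_e}+\frac{Q_i}{1+\beta\tau_i}\Big)^{-1}.
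$$

Thus $\rho(v)=O(|v|^{-1-\kappa})$ at large $|v|$. This remains true in the limiting case where $q$ has a double root, in which the last factor is still bounded at infinity.

Both exponents exceed $\beta/Q$, so both densities have a finite absolute moment of order $p=\beta/Q$. By (11), the stationary voltage does not. This proves (III).

For completeness, consider current noise alone ($Q=0$, $Q_I>0$). Then $v_*(0)=\int_0^\infty ds\,e^{-\beta s}y_I(-s)$ is Gaussian with variance $Q_I/[\beta(1+\beta\tau_I)]$, in agreement with L&L. The original expression by R&D reduces to a Gaussian with variance $Q_I/(2\beta)$, which is correct only for $\beta\tau_I=1$.

## 6 Conclusions

The formula of L&L is the integrated form of the single equation (10). Comparing that equation with (8) gives it a simple meaning. The mean voltage equals the voltage of a noise-free membrane whose conductances, a time $s$ before the observation, are $g_{e0}-aC_mf_e(s)$ and $g_{i0}-aC_mf_i(s)$. In the remote past this membrane relaxes at the rate $\beta-Q_e-Q_i$. At fixed noise intensities this rate does not contain the correlation times, which explains why the threshold (6) is the one L&L found for white noise.

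Statement (III) rests on the far tails of the distribution. It does not conflict with the good accuracy of the extended expression at physiological parameters reported by Rudolph and Destexhe (2006).
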